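# Private Online Prediction from Experts: The Cost of One Adaptive Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Under differential privacy, prediction from experts is much harder against adaptive adversaries than against oblivious ones. We determine how much adaptivity this separation requires. A *$b$-bit adversary* fixes $2^b$ loss vectors for each round in advance and adaptively chooses among them. For every $b\ge1$, with $T$ rounds and $d\ge 2T$ experts, we prove regret lower bounds of $\Omega(\min\{T,(bT^2/\varepsilon)^{1/3}\})$ for pure DP and $\Omega(\min\{T,\sqrt T/\varepsilon,\ b^{1/4}\sqrt{T/\varepsilon}\})$ for approximate DP. We show that both are tight up to logarithmic factors, using a new algorithm that knows neither $b$ nor the candidate losses. For pure DP with constant $\varepsilon$, one adaptive bit per round therefore raises the optimal regret from $\sqrt T$ to $T^{2/3}$, while linear regret requires $\widetilde\Omega(T)$ bits per round. In the high-privacy regime, the one-bit lower bounds hold even for an adversary whose only memory is a counter.

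## 1 Introduction

In differentially private online prediction from experts (DP-OPE), an algorithm selects an expert $x_t\in[d]$ in each of $T$ rounds and then sees a loss vector $\ell_t\in[0,1]^d$. Its selections must be private with respect to any one loss vector. Its performance is measured by

$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_t(x_t)-\min_{x\in[d]}\sum_{t=1}^T\ell_t(x).$$

Asi, Feldman, Koren and Talwar [AFKT23] discovered that privacy separates *oblivious* adversaries, which fix the losses in advance, from *adaptive* adversaries, which react to the algorithm. When $d\ge2T$, an adaptive adversary forces linear regret under pure DP with $\varepsilon\le 1/10$, and under approximate DP with $\varepsilon$ below roughly $1/\sqrt T$.

Both sides of the separation are now understood in this regime. Against oblivious adversaries the optimal regret is $\widetilde\Theta(\sqrt T+1/\varepsilon)$, even for pure DP [AFK+26]. Against adaptive adversaries it is $\widetilde\Theta(\sqrt T/\varepsilon)$ for approximate DP [LY26].

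The adversary behind these lower bounds is very powerful. It penalizes every expert played so far, so it needs exponentially many possible loss vectors in a round. Many natural adversaries have far fewer. An opponent in a repeated game has one per action, and an environment that reacts to the last play has at most $d$. Suppose there are only *two* possible loss vectors per round. For pure DP with constant $\varepsilon$, existing results place the optimal regret anywhere between $\sqrt T$ and $T$.

### 1.1 Our contributions

We call an adversary *$b$-bit* if each loss vector comes from a menu of size at most $2^b$ that was fixed before the game. Menus may change from round to round and are unknown to the algorithm. Table 1 summarizes the optimal rates.

**Lower bounds from one adaptive bit (Section 4):** A one-bit adversary forces regret $\Omega(T^{2/3}/\varepsilon^{1/3})$ under pure DP and $\Omega(\sqrt{T/\varepsilon})$ under approximate DP. Both separations of [AFKT23], oblivious versus adaptive and pure versus approximate, thus appear at the smallest nontrivial menu size. With $b$ bits, the bounds grow by factors $b^{1/3}$ and $b^{1/4}$ until they reach the unrestricted rates.

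**A matching algorithm (Section 3):** We give a polynomial-time algorithm showing that these bounds can be improved by at most logarithmic factors. To our knowledge, it is the first pure DP algorithm with sublinear regret against one-bit adversaries when $d\ge T$.

**Games and bounded memory (Section 5):** We obtain the optimal private regret in unknown repeated games with polynomially many actions. We also determine how many past plays an adversary must recall to force linear regret. The answer is $\widetilde\Theta(\varepsilon T)$ for pure DP, and $\widetilde\Theta(\varepsilon^2T^2)$ for approximate DP with $\varepsilon\le 1/\sqrt T$.

| Adversary | Approximate DP | Pure DP | Source |
|---|---|---|---|
| Oblivious ($b=0$) | $\sqrt T+1/\varepsilon$ | $\sqrt T+1/\varepsilon$ | [AFK+26] |
| One bit | $\sqrt{T/\varepsilon}$ | $T^{2/3}/\varepsilon^{1/3}$ | **This work** |
| $b\ge1$ bits | $\min\{b^{1/4}\sqrt{T/\varepsilon},\ \sqrt T/\varepsilon\}$ | $(bT^2/\varepsilon)^{1/3}$ | **This work** |
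| Unrestricted | $\sqrt T/\varepsilon$ | $T$ | [AFKT23, LY26] |

*Table 1: Optimal regret for $d\ge 2T$ and $\varepsilon\le1$, with $0<\delta\le 1/(32T)$ for approximate DP. All entries are capped at $T$. Logarithmic factors in $d$, $T$ and $1/\delta$ are omitted.*

### 1.2 Related work

Our lower bounds start from the construction of [AFKT23], which assigns two experts to each column of a fingerprinting instance and penalizes columns that have been played. Li and Ye [LY26] extended it to larger $\varepsilon$ by subsampling rounds, and we dilute the data in the same way. The fingerprinting calculation follows [BUV18, DSS+15]. The new step is to impose the penalty with very few adaptive bits. Our first construction for this resembles the hypercube sampling of [DJW18], and our second uses the sketch of [AMS99].

The closest algorithm is that of Asi, Feldman, Kale, Koren, Singhal and Talwar [AFK+26]. They admit experts to a small pool at random thresholds and track the pool with the binary tree mechanism [DNPR10, CSS11], which [AS17] had applied to all $d$ experts. We share this outline. Their analysis uses the independence of the losses from the algorithm's randomness, which fails for a one-bit adversary. We replace it with two uniform convergence arguments, one for the pool and one for the noise. The first uses the sampling method behind margin bounds [SFBL98].

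Models between oblivious and adaptive have been studied for streaming algorithms [SSS23, BOS25]. The low-memory and $\tau$-stream adversaries of [BOS25] are close in spirit to ours.

## 2 Problem setting and preliminaries

We use the model of [AFKT23]. An adversary consists of data points $z_1,\dots,z_T$ and a map $\ell$. Its loss vector in round $t$ is $\ell_t=\ell(\cdot\,;z_t,x_{1:t-1})\in[0,1]^d$.

**Definition 1 (Adaptive DP).** An algorithm is $(\varepsilon,\delta)$-DP if, for every map $\ell$, all sequences $z,z'$ that differ in one entry, and every set $O$,

$$\Pr\nolimits_z[x_{1:T}\in O]\le e^\varepsilon\Pr\nolimits_{z'}[x_{1:T}\in O]+\delta .$$

**Definition 2.** The *menu* of round $t$ is $\mathcal F_t=\{\ell(\cdot\,;z_t,x_{1:t-1}):x_{1:t-1}\in[d]^{t-1}\}$. For an integer $b$, the adversary is *$b$-bit* if $|\mathcal F_t|\le2^b$ for all $t$.

The algorithm sees only $\ell_t$, and never the rest of the menu. Our algorithm is private against all adversaries. Only its regret depends on $b$.

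We also consider two restrictions on memory. An adversary has *recall $m$* if $\ell_t$ depends on the plays only through the last $m$ of them. It has *$S$ bits of memory* if it has $2^S$ states, $\ell_t$ is a fixed function of $t$ and the state, and the next state is a fixed function of $t$, the state and $x_t$.

Throughout, $d,T\ge2$, $0<\varepsilon\le1$, $0\le\delta\le1/2$ and $\Lambda=\ln(2dT)$. We use group privacy, the Laplace mechanism, and basic and advanced composition [DR14], together with three further results.

**Fact 1 (AboveThreshold [DR14]).** Draw $\nu_0\sim\mathrm{Lap}(\sigma)$. Given adaptively chosen queries $q$ of sensitivity 2 and thresholds $a$, answer "yes" if $q+\nu\ge a+\nu_0$, where $\nu\sim\mathrm{Lap}(2\sigma)$ is fresh for each query. The answers up to and including the first "yes" are $(4/\sigma)$-DP.

**Fact 2 (Concurrent composition [Lyu22, VZ23]).** Adaptively interleaving queries to an $(\varepsilon_1,\delta_1)$-DP and an $(\varepsilon_2,\delta_2)$-DP interactive mechanism is $(\varepsilon_1+\varepsilon_2,\delta_1+\delta_2)$-DP.

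**Fact 3 (Contraction [MZ03]).** Let $V$ be a finite set of vectors, let $\phi_j:\mathbb R\to\mathbb R$ be $c_j$-Lipschitz, and let $\zeta_j$ be independent uniform signs. Then

$$\mathbb E\max_{v\in V}\sum_j\zeta_j\phi_j(v_j)\le\mathbb E\max_{v\in V}\sum_j\zeta_jc_jv_j .$$

## 3 A private algorithm for $b$-bit adversaries

The algorithm runs in epochs of *capacity* $n=1,2,4,\dots$, and renumbers the rounds from 1 in each epoch. For large absolute constants $C_0$ and $C_1$, set

$$\sigma=\begin{cases}C_0\Lambda^2\,n/\varepsilon&\text{if }\delta=0,\\ C_0\Lambda^2\sqrt{n\ln(1/\delta)}/\varepsilon&\text{if }\delta>0,\end{cases}\qquad \Delta=C_1\Lambda^2\sigma,\qquad K=\lceil\log_2(dn)\rceil .$$

Let $r_t(x)=\ell_t(x_t)-\ell_t(x)$, and let $R_t(x)=\sum_{s\le t}r_s(x)$ be the regret to expert $x$ within the epoch.

Each expert receives random *tickets* at levels $0,\dots,K$, with twice as many expected at each successive level. A ticket *opens* when the regret to its expert reaches its level, and *closes* when that regret has grown by about $3\Delta$ more. In the rounds between, it is *live*.

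We number the tickets in order of opening and write $x(j)$ for the expert of ticket $j$. For $j\in[n]$, put $u_t(j)=r_t(x(j))$ if ticket $j$ is live in round $t$, and $u_t(j)=0$ otherwise. Let $U_t=\sum_{s\le t}u_s$.

Among live tickets, the algorithm runs a clipped form of regret matching [HM00] on a noisy version of $U_{t-1}$. The corresponding potential is

$$\psi(u)=\int_0^u\min\{1,\max\{0,v/\Delta\}\}\,dv .$$

Below, $L=\lceil\log_2T\rceil$, and TEST is the mechanism of Fact 1, restarted after each "yes".

> **Algorithm 1: Private Tickets** (one epoch, of capacity $n$)
>
> 1. If $\Delta\ge T$, play expert 1 for the rest of the game.
> 2. Independently for each $x\in[d]$ and $k\in\{0,\dots,K\}$, create $\mathrm{Bin}(n,2^{k-K})$ tickets with expert $x$ and level $k$.
> 3. For each dyadic interval $I\subseteq[2^L]$, draw $\xi^I\in\mathbb R^n$ with independent $\mathrm{Lap}(\sigma)$ entries.
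> 4. For $t=1,2,\dots$ until the game ends:
>    - Set $\widehat U_t=U_{t-1}+\sum_{I\ni t}\xi^I$.
>    - Sample a live ticket $j$ with probability proportional to $\psi'(\widehat U_t(j))$ and play $x(j)$. If the total weight is zero, play expert 1.
>    - Observe $\ell_t$ and scan the tickets once, in a fixed order. Open an unopened ticket with expert $x$ and level $k$ if TEST affirms $R_t(x)\ge7k\Delta$. Permanently close a live one if TEST affirms $R_t(x)\ge(7k+3)\Delta$.
>    - As soon as $n$ tickets have been opened, end the epoch. An epoch of capacity $2n$ begins in the next round.

The following theorem gives the privacy and regret guarantees. It is proved in Appendix A.

**Theorem 1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP. For every $b\ge1$ and every $b$-bit adversary,*

$$\mathbb E[\mathrm{Reg}_T]\le\begin{cases}O\big(\Lambda^4(bT^2/\varepsilon)^{1/3}\big)&\text{if }\delta=0,\\ O\big(\Lambda^4(b\ln(1/\delta))^{1/4}\sqrt{T/\varepsilon}\big)&\text{if }\delta>0.\end{cases}$$

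An epoch has regret $O(K\Delta)$, because an expert that reaches the top level opens $n$ tickets by itself. The work is to show that the capacity is unlikely to be exhausted once $n\gg bT^2/\Delta^2$.

This takes two steps. First, few tickets close: although the adversary can learn the noise, its menus contain no vector that correlates well with it. Second, the number of opened tickets is not much larger than the number of closed ones, because at accuracy $\Delta$ there are only $\exp(\widetilde O(bT^2/\Delta^2))$ possible regret trajectories.

For $\delta>0$ and $b\ge1/\varepsilon^2$, the upper bound in Table 1 is the standard one. Multiplicative weights with a fresh sample in each round and step size $\Theta(\varepsilon/\sqrt{T\ln(1/\delta)})$ is private by advanced composition, and has regret $\widetilde O(\sqrt T/\varepsilon)$ against every adversary.

## 4 Lower bounds

Our main lower bound has a free parameter $n$, which plays the same role as the capacity in Algorithm 1.

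**Theorem 2.** *Let $b\ge1$ and $1\le n\le\min\{T,d/2\}$ be integers, and let $\delta\le1/(32T)$. For every $(\varepsilon,\delta)$-DP algorithm, there is a $b$-bit adversary with recall at most $n$ such that*

$$\mathbb E[\mathrm{Reg}_T]\ge\Omega\Big(\min\Big\{T,\ T\sqrt{b/n},\ \sqrt n/\varepsilon\Big\}\Big).$$

*If $\delta=0$, the term $\sqrt n/\varepsilon$ can be replaced by $n/\varepsilon$.*

*Proof sketch.* Take $b=1$. There are $n$ columns, each with a hidden bias and with one expert for each sign. A private algorithm can learn a few of the biases but not most of them, so we want to make it spread its plays over all columns.

Before the game, draw a random vector $\omega_t\in\{\pm1\}^n$ for each round. The adversary adds either $\omega_t$ or $-\omega_t$ to the loss, choosing the one with the larger sum over recently played columns. This single bit gives *every* recent column an expected penalty of $\Omega(1/\sqrt n)$, and gives all other columns zero. The algorithm must either pay this penalty or guess the biases of fresh columns. Appendix B.2 has the full proof. ∎

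Optimizing $n$ gives the lower bounds in Table 1 (proof in Appendix B.3).

**Corollary 3.** *Let $d\ge2T$, $b\ge1$ and $\delta\le1/(32T)$. For every $(\varepsilon,\delta)$-DP algorithm, some $b$-bit adversary forces*

$$\mathbb E[\mathrm{Reg}_T]\ge\Omega\Big(\min\big\{T,\ \sqrt T/\varepsilon,\ b^{1/4}\sqrt{T/\varepsilon}\big\}\Big).$$

*If $\delta=0$, some $b$-bit adversary forces $\mathbb E[\mathrm{Reg}_T]\ge\Omega(\min\{T,(bT^2/\varepsilon)^{1/3}\})$.*

The adversary above remembers many plays. When $\varepsilon$ is small, a single counter suffices. The adversary can then reuse one random vector for $n$ rounds, since privacy prevents the algorithm from adapting to it in that time. We prove the following in Appendix B.4.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2T$, $\varepsilon\ge1/T$ and $\delta\le1/(32T)$. Against every $(\varepsilon,\delta)$-DP algorithm, a one-bit adversary with $O(\log T)$ bits of memory can force expected regret*

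1. *$\Omega(\sqrt{T/\varepsilon})$, if $\varepsilon\le cT^{-1/2}$;*
2. *$\Omega(T^{2/3}/\varepsilon^{1/3})$, if $\delta=0$ and $\varepsilon\le cT^{-2/5}$.*

## 5 Implications for games and bounded memory

In this section, $d\ge2T$, $\varepsilon\ge1/T$ and $\delta\le1/(32T)$.

### 5.1 Repeated games

Suppose an opponent adaptively selects columns of a $d\times N$ loss matrix that the algorithm does not know. This opponent is a $\lceil\log_2N\rceil$-bit adversary. Conversely, a one-bit adversary uses at most $2T$ columns in total. Theorem 1 and Corollary 3 therefore give the following.

**Corollary 5.** *For $2T\le N\le\mathrm{poly}(T)$, the optimal regret in unknown $d\times N$ games is $\widetilde\Theta(\sqrt{T/\varepsilon})$ under approximate DP and $\widetilde\Theta(T^{2/3}/\varepsilon^{1/3})$ under pure DP.*

### 5.2 Bounded memory

An adversary with recall $m$ is $\lceil m\log_2d\rceil$-bit, so Theorem 1 applies to it. For the converse, use Theorem 2 with $b=n$, where $n=\lceil\varepsilon T\rceil$ for pure DP and $n=\lceil\varepsilon^2T^2\rceil$ for approximate DP.

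**Corollary 6.** *Against adversaries with recall $m\ge1$:*

1. *Under pure DP, regret $\widetilde O\big(T\,(m/(\varepsilon T))^{1/3}\big)$ is achievable, and recall $\lceil\varepsilon T\rceil$ suffices to force regret $\Omega(T)$.*
2. *Under approximate DP with $\varepsilon\le T^{-1/2}$, regret $\widetilde O\big(T\,(m/(\varepsilon T)^2)^{1/4}\big)$ is achievable, and recall $\lceil\varepsilon^2T^2\rceil$ suffices to force regret $\Omega(T)$.*

Likewise, an adversary with $S$ bits of memory is $S$-bit. Hence Theorem 4 is tight up to logarithmic factors for adversaries with logarithmic memory. We have not determined the optimal regret for logarithmic memory at larger $\varepsilon$, or for recall below the thresholds of Corollary 6.

## A Proofs for Section 3

Call an epoch *active* if $\Delta<T$. Since $\Delta\ge\sqrt n$, an active epoch has $n<T^2$. Thus there are $O(\Lambda)$ active epochs, and in each of them $K,L=O(\Lambda)$. We also have $\Delta\ge2$.

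### A.1 Privacy

If a dyadic interval $I$ is the right half of its parent and $I^-$ is the left half, put $W^I=\xi^I+\sum_{s\in I^-}u_s$. For every other dyadic interval put $W^I=\xi^I$. Then $\widehat U_t=\sum_{I\ni t}W^I$, and $W^I$ involves only rounds before $I$.

An epoch therefore accesses the data through two interactive mechanisms: TEST, and the release of the vectors $W^I$. The plays and the status of every ticket are post-processing of their answers. Given the earlier answers and plays, $r_s$ and $u_s$ are functions of $z_s$ alone, with entries in $[-1,1]$.

Each query to TEST has sensitivity 2, and fewer than $2n$ answers are "yes". So TEST is a composition of at most $2n$ mechanisms that are each $(4/\sigma)$-DP. One data point affects at most $L$ of the vectors $W^I$, and hence at most $nL$ scalar releases that are each $(2/\sigma)$-DP.

Apply basic composition to each mechanism if $\delta=0$, and advanced composition otherwise. For any fixed $C$, taking $C_0$ large enough makes each mechanism $(\varepsilon/(C\Lambda),\delta/(C\Lambda))$-DP. Fact 2 within each epoch and basic composition across the $O(\Lambda)$ active epochs prove the privacy claim of Theorem 1.

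### A.2 Analysis of one epoch

Fix a $b$-bit adversary and an active epoch, and condition on the history before the epoch. Let $\tau$ be its last round. For $t>\tau$, set $r_t=0$ and regard no ticket as live. Then $r_t$ always lies in the fixed set

$$\mathcal R_t=\{f(y)\mathbf 1-f:\ f\in\mathcal F_t,\ y\in[d]\}\cup\{0\},\qquad|\mathcal R_t|\le d2^b+1 .$$

Here $\mathcal F_t$ is the menu of the epoch's $t$-th round, and is empty if that round lies beyond the horizon. Write $M(x)=\max_{0\le t\le T}R_t(x)$.

Let $\mathcal E$ be the event that every noise variable used by TEST has absolute value at most $\Delta/4$. There are $(dT)^{O(1)}$ such variables, so $\Pr[\mathcal E]\ge1-1/(32T)$ when $C_1$ is large. On $\mathcal E$, a "yes" implies $q\ge a-\Delta/2$ and a "no" implies $q<a+\Delta/2$.

**Lemma A.1.** *On $\mathcal E$, the following hold.*

1. *Every closed ticket $j$ has $U_\tau(j)\ge\Delta$.*
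2. *If a level-$k$ ticket of $x$ opens, then $M(x)\ge(7k-1)\Delta$.*
3. *If $M(x)\ge(7k+4)\Delta$, then every level-$k$ ticket of $x$ opens and closes before round $\tau$.*
4. *$M(x)<(7K+4)\Delta$ for every $x$.*

*Proof.* The value $R_t(x)$ changes by at most 1 per round. A ticket opens either in round 1 or in the round after a "no". So a level-$k$ ticket has $R_t(x)\le(7k+1)\Delta$ when it opens. It has $R_t(x)\ge(7k+2)\Delta$ when it closes, which proves (1). Item (2) is immediate.

For (3), some $t\le\tau-1$ has $R_t(x)\ge(7k+3.5)\Delta$. Then $t\ge2$ and $R_{t-1}(x)\ge(7k+1)\Delta$. The scans of rounds $t-1$ and $t$ run to completion. The ticket is therefore opened by the end of the first and closed by the end of the second.

For (4), note that $x$ has exactly $n$ tickets at level $K$. If (4) failed, then by (3) the epoch would have ended before round $\tau$. ∎

The next lemma will show that few tickets close.

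**Lemma A.2.** $\displaystyle\ \mathbb E\sum_{j=1}^n\psi(U_\tau(j))\le O\Big(n\sigma\Lambda^2+\frac{nT}\Delta+\frac{\sigma T\sqrt{nb\Lambda^3}}\Delta\Big).$

*Proof.* Let $\psi_0=\psi$ and $\psi_{h+1}(u)=\mathbb E\,\psi_h(u+\xi)$, where $\xi\sim\mathrm{Lap}(\sigma)$. Each $\psi_h$ is convex and 1-Lipschitz, and its derivative is $(1/\Delta)$-Lipschitz. Write $\Psi_h(U)=\sum_j\psi_h(U(j))$.

*Step 1: decomposition along the tree.* For a dyadic interval $I=(p,q]$ of length $2^h$, let $Z^I=\sum_{J\supsetneq I}\xi^J$ and define

$$\begin{aligned}G(I)&=\Psi_{h+1}(U_q+Z^I)-\Psi_{h+1}(U_p+Z^I),\\ H(I)&=\Psi_h(U_q+Z^I+\xi^I)-\Psi_h(U_p+Z^I+\xi^I).\end{aligned}$$

If $I$ has halves $I'$ and $I''$, then $H(I)=G(I')+G(I'')$. Hence

$$\Psi_{L+1}(U_\tau)-n\psi_{L+1}(0)=G([2^L])=\sum_{t\le 2^L}H(\{t\})+\sum_I\big(G(I)-H(I)\big).\tag{1}$$

Jensen's inequality gives $\Psi_{L+1}\ge\Psi_0$, and $\psi_{L+1}(0)\le(L+1)\sigma$. It remains to bound the two sums in expectation.

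*Step 2: single rounds.* By smoothness,

$$H(\{t\})=\Psi_0(\widehat U_t+u_t)-\Psi_0(\widehat U_t)\le\sum_{j\text{ live}}\psi'(\widehat U_t(j))\big(\ell_t(x_t)-\ell_t(x(j))\big)+\frac n{2\Delta}.$$

The vector $\ell_t$ is determined before $x_t$ is sampled. By the sampling rule, the sum on the right has conditional mean zero. So the first sum in (1) has expectation at most $nT/\Delta$.

*Step 3: tickets that start or stop inside $I$.* Fix $I=(p,q]$ of length $2^h$. Put $a=U_p+Z^I$ and $\xi=\xi^I$, and define

$$D_j(u)=\psi_{h+1}(u)-\psi_h(u+\xi_j),\qquad g_j(v)=D_j(a_j+v)-D_j(a_j).$$

Then $G(I)-H(I)=\sum_jg_j(U_q(j)-U_p(j))$. Let $\xi_{\max}$ be the largest absolute entry of all the vectors $\xi^J$. Since $\psi_h$ is 1-Lipschitz, $|g_j|\le2(\xi_{\max}+\sigma)$.

Let $P$ be the set of tickets live in round $p+1$, and define

$$V=\Big\{\Big(\sum_{t\in I}r'_t(x(j))\Big)_{j\in P}:\ r'_t\in\mathcal R_t\text{ for all }t\in I\Big\}.$$

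The actual sequence $(r_t)$ gives an element of $V$. Its $j$-th coordinate equals $U_q(j)-U_p(j)$ whenever ticket $j$ is live throughout $I$. An index $j$ that is never live in $I$ contributes $g_j(0)=0$. Let $B_I$ count the remaining tickets, those live in some but not all rounds of $I$. Then

$$G(I)-H(I)\le\max_{v\in V}\sum_{j\in P}g_j(v_j)+4B_I(\xi_{\max}+\sigma).\tag{2}$$

Each ticket is live during one interval of rounds, so it counts toward $B_I$ for at most two intervals of each length. Thus $\sum_IB_I\le2n(L+1)$. Since $\mathbb E\,\xi_{\max}=O(\sigma\Lambda)$, the last terms of (2) contribute $O(n\sigma\Lambda^2)$ in total.

*Step 4: correlation with the noise.* The vector $\xi$ is first used in round $p+1$. It is therefore independent of $a$, $P$ and $(x(j))_{j\in P}$. Condition on these, which fixes $V$. Let $\xi'$ be an independent copy of $\xi$, and set

$$\phi_j(v)=\big[\psi_h(a_j+\xi'_j+v)-\psi_h(a_j+\xi'_j)\big]-\big[\psi_h(a_j+\xi_j+v)-\psi_h(a_j+\xi_j)\big].$$

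Then $g_j=\mathbb E_{\xi'}\phi_j$, and exchanging $\xi_j$ with $\xi_j'$ negates $\phi_j$. Moreover, $\phi_j$ is $c_j$-Lipschitz with $c_j=|\xi_j-\xi'_j|/\Delta$. Jensen's inequality, symmetrization and Fact 3 give

$$\begin{aligned}\mathbb E\max_{v\in V}\sum_{j\in P}g_j(v_j)&\le\mathbb E\max_{v\in V}\sum_{j\in P}\zeta_j\phi_j(v_j)\le\sum_{t\in I}\mathbb E\max_{r\in\mathcal R_t}\sum_{j\in P}\zeta_jc_j\,r(x(j))\\&\le|I|\sqrt{2\ln(d2^b+1)}\ \mathbb E\|c\|_2=O\big(|I|\,\sigma\sqrt{nb\Lambda}/\Delta\big).\end{aligned}$$

The last line uses the maximal inequality for finitely many Rademacher sums, and $\mathbb E\|c\|_2\le2\sigma\sqrt n/\Delta$. Summing over $I$, with $\sum_I|I|=O(T\Lambda)$, completes the proof. ∎

We now compare the numbers of opened and closed tickets.

**Lemma A.3.** *There is an event of probability at least $31/32$ which, together with $\mathcal E$, implies*

$$\#\text{opened}\le4\cdot\#\text{closed}+O(b\Lambda^3T^2/\Delta^2).$$

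*Proof.* We first build a small cover of the possible functions $M$. Fix any sequence $r_t\in\mathcal R_t$. Draw $s_1,\dots,s_m$ independently and uniformly from $[T]$, where $m=\lceil2(T/\Delta)^2\ln(4dT)\rceil$, and let

$$\widetilde R_t(x)=\frac Tm\sum_{i=1}^m\mathbf 1\{s_i\le t\}\,r_{s_i}(x).$$

By Hoeffding's inequality and a union bound, some choice of the $s_i$ gives $|\widetilde R_t(x)-R_t(x)|\le\Delta$ for all $t$ and $x$. The function $\widetilde M=\max_{0\le t\le T}\widetilde R_t$ is determined by the $m$ pairs $(s_i,r_{s_i})$. Hence there is a family $\mathcal M$, depending only on the menus, such that every possible $M$ is uniformly within $\Delta$ of a member. Since $\Delta<T$,

$$\ln|\mathcal M|\le m\ln\big(T(d2^b+1)\big)=O(b\Lambda^2T^2/\Delta^2).$$

Fix $\widetilde M\in\mathcal M$ and $1\le k\le K$, and let $A_k=\{x:\widetilde M(x)\ge(7k-2)\Delta\}$. Let $X_k$ and $Y_k$ count the tickets created for experts in $A_k$ at levels $k$ and $k-1$, respectively. They are independent binomials, with means $2\mu$ and $\mu$ for some $\mu$. Therefore

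$$\mathbb E\,(5/4)^{X_k-4Y_k}\le\exp\big(\mu/2+\mu((4/5)^4-1)\big)\le1,$$

and $\Pr[X_k>4Y_k+Q]\le(4/5)^Q$ for every $Q$. The total number $X_0$ of level-0 tickets has mean at most 1, so similarly $\Pr[X_0>Q]\le2(4/5)^Q$.

A union bound now gives $Q=O(b\Lambda^2T^2/\Delta^2)$ such that, with probability at least $31/32$, we have $X_0\le Q$ and $X_k\le4Y_k+Q$ for all $k$ and all $\widetilde M$.

Take the $\widetilde M$ that approximates the realized $M$. By Lemma A.1(2), at most $X_k$ tickets open at level $k$. Every $x\in A_k$ has $M(x)\ge(7(k-1)+4)\Delta$, so by Lemma A.1(3), at least $Y_k$ tickets close at level $k-1$. Summing over the $K+1=O(\Lambda)$ levels proves the lemma. ∎

### A.3 Proof of Theorem 1

It remains to bound the regret. Suppose that an active epoch satisfies

$$n\Delta^2\ge C_2\,b\Lambda^3T^2\tag{3}$$

for a large absolute constant $C_2$. Since $\Delta^2\ge n$, this implies $\Delta^2\ge\sqrt{C_2}\,T$. For large $C_1$ and $C_2$, the bound of Lemma A.2 is then at most $n\Delta/256$, and the additive term of Lemma A.3 is at most $n/2$.

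Assume that $\mathcal E$ and the event of Lemma A.3 hold. If $n$ tickets open, then at least $n/8$ close. By Lemma A.1(1) and $\psi(\Delta)=\Delta/2$, this forces $\sum_j\psi(U_\tau(j))\ge n\Delta/16$. By Markov's inequality, that has probability at most $1/16$. So, whatever the earlier history, an epoch satisfying (3) is followed by another with probability at most $1/16+1/32+1/32=1/8$.

View $\Delta=\Delta(n)$ as a function of real $n$. Let $n^*$ give equality in (3), and put $\Delta^*=\Delta(n^*)$. Then

$$\Delta^*=\begin{cases}O\big((\Lambda^7bT^2/\varepsilon)^{1/3}\big)&\text{if }\delta=0,\\ O\big((\Lambda^{11}b\ln(1/\delta)\,T^2/\varepsilon^2)^{1/4}\big)&\text{if }\delta>0.\end{cases}$$

It suffices to prove $\mathbb E[\mathrm{Reg}_T]=O(\Lambda\Delta^*)$. This is trivial if $\Delta^*\ge T$, so assume $\Delta^*<T$, which gives $n^*\ge1$.

The total regret is at most the sum of the regrets of the epochs. Failures of $\mathcal E$ contribute $O(\Lambda)$ to its expectation. Otherwise an epoch contributes $O(\Lambda\Delta(n))$: by Lemma A.1(4) if it is active, and because $T\le\Delta(n)$ if it is not.

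The value $\Delta(n)$ grows by a factor of $2$ or $\sqrt2$ per epoch. The epochs up to the first with $n\ge n^*$ therefore contribute $O(\Lambda\Delta^*)$. The $i$-th epoch after that is reached with probability at most $8^{-i}$ and contributes $O(2^i\Lambda\Delta^*)$. Summing over $i$ proves the theorem. ∎

## B Proofs for Section 4

### B.1 The hard instance

We construct random data points $z_{1:T}$. By averaging, some fixed choice of them forces at least the same expected regret.

The experts are pairs $(j,a)\in[n]\times\{\pm1\}$, and we call $j$ the *column*. If $d>2n$, the remaining experts are duplicates. Write $x_t=(j_t,a_t)$.

Fix $\gamma\in(0,1]$ and draw $\theta$ uniformly from $[-1,1]^n$. Each round is independently *informative* with probability $\gamma$. In an informative round, $y_t\in\{\pm1\}^n$ has independent coordinates with $\mathbb E[y_t\mid\theta]=\theta$. In other rounds, $y_t=0$.

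The data point $z_t$ consists of $y_t$ and an auxiliary part. The auxiliary parts are independent of $(\theta,y_{1:T})$. The losses are

$$\ell_t(j,a)=\tfrac12+\tfrac14\big(\pi_t(j)-a\,y_t(j)\big),$$

where the *penalty* $\pi_t\in[-1,1]^n$ is a function of $x_{1:t-1}$ and the auxiliary part of $z_t$.

Let $\bar\pi_t$ be the average entry of $\pi_t$. We compare the algorithm with the average of the $n$ experts $(j,\mathrm{sign}\,\theta_j)$. Since $\mathbb E[y_t\mid\theta,x_{1:t}]=\gamma\theta$ and $\mathbb E|\theta_j|=1/2$,

$$4\,\mathbb E[\mathrm{Reg}_T]\ge\mathbb E\sum_t\big(\pi_t(j_t)-\bar\pi_t\big)+\frac{\gamma T}2-\gamma\,\mathbb E\sum_ta_t\theta_{j_t}.\tag{4}$$

Privacy controls the last term when the plays are spread out.

**Lemma B.1.** *Suppose the algorithm is $(\varepsilon,\delta)$-DP with $\delta\le1/(32T)$. Let $v\in\mathbb R^n$ be a function of $x_{1:T}$ with $\|v\|_1\le T$. Then*

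$$\mathbb E\langle v,\theta\rangle\le\kappa\,\mathbb E\|v\|_2+T/8$$

*for $\kappa=16\varepsilon\gamma T$. If $\delta=0$, the same holds for $\kappa=16\sqrt{\varepsilon\gamma T}$.*

*Proof.* Let $A$ be the set of informative rounds. The event $|A|>16\gamma T$ has probability at most $1/16$, so it contributes at most $T/16$. Condition on a set $A$ with $|A|\le16\gamma T$. It suffices to prove the conditional inequality with $T/16$ in place of $T/8$.

The function $F_j(\theta)=\mathbb E[v_j\mid\theta]$ is a polynomial. Differentiating the law of $y_{1:T}$ gives

$$(1-\theta_j^2)\,\partial_jF_j(\theta)=\mathbb E\Big[v_j\sum_{t\in A}(y_t(j)-\theta_j)\ \Big|\ \theta\Big].$$

Integrating by parts in $\theta_j$ and summing over $j$ yields

$$2\,\mathbb E\langle v,\theta\rangle=\sum_{t\in A}\mathbb E\langle v,y_t-\theta\rangle.\tag{5}$$

Fix $t\in A$. Let $v'$ be the output when $y_t$ is replaced by a copy that is independent given $\theta$. Put $X=\langle v,y_t-\theta\rangle$ and $X'=\langle v',y_t-\theta\rangle$. Both lie in $[-2T,2T]$. By conditional independence, $\mathbb EX'=0$ and $\mathbb E|X'|\le\mathbb E\|v'\|_2=\mathbb E\|v\|_2$.

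Privacy, applied to the positive and negative parts, gives

$$\mathbb EX_+\le e^\varepsilon\,\mathbb EX'_++2\delta T,\qquad\mathbb EX_-\ge e^{-\varepsilon}\,\mathbb EX'_--2\delta T.$$

Hence $\mathbb EX\le\sinh(\varepsilon)\,\mathbb E|X'|+4\delta T\le2\varepsilon\,\mathbb E\|v\|_2+4\delta T$. By (5), $\mathbb E\langle v,\theta\rangle\le\varepsilon|A|\,\mathbb E\|v\|_2+2\delta T^2$. This proves the first claim.

Now let $\delta=0$ and $\kappa=16\sqrt{\varepsilon\gamma T}$. If $\varepsilon\gamma T\le1$, the first claim suffices. Otherwise, compare with the execution in which every $y_t$ is zero. Its output is independent of $\theta$. Hoeffding's inequality and group privacy give

$$\Pr\big[\langle v,\theta\rangle>\kappa\|v\|_2\big]\le e^{\varepsilon|A|}e^{-\kappa^2/2}\le e^{-112\,\varepsilon\gamma T}\le1/16 .$$

Since $\langle v,\theta\rangle\le T$ always holds, the second claim follows. ∎

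We will also use Khintchine's inequality: for uniform $\omega\in\{\pm1\}^n$ and any fixed $w$,

$$\|w\|_2/\sqrt2\le\mathbb E|\langle\omega,w\rangle|\le\|w\|_2 .$$

### B.2 Proof of Theorem 2

Replace $b$ by $\min\{b,n\}$, and round $n$ down to a multiple of $b$. This reduces $n$ by a factor of at most 2. So we may assume that $n=bm$ for an integer $m$. Partition the columns into blocks $B_1,\dots,B_b$ of size $m$.

Choose the largest $\gamma$ satisfying

$$\gamma\le1/\sqrt{2m}\qquad\text{and}\qquad\kappa\le\sqrt n/96,$$

where $\kappa$ is the appropriate value from Lemma B.1. Then $\gamma T=\Omega(\min\{T\sqrt{b/n},\sqrt n/\varepsilon\})$, with $n/\varepsilon$ in place of $\sqrt n/\varepsilon$ for pure DP. We show that $\mathbb E[\mathrm{Reg}_T]\ge\gamma T/32$.

*The adversary.* The auxiliary part of $z_t$ is a fresh uniform vector $\omega_t\in\{\pm1\}^n$. Let $S_t$ be the set of columns played in the $\lfloor n/128\rfloor$ rounds before round $t$. With the convention $\mathrm{sign}(0)=1$, define

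$$\chi_{t,i}=\mathrm{sign}\sum_{j\in S_t\cap B_i}\omega_t(j),\qquad\pi_t(j)=\gamma\sqrt{2m}\ \chi_{t,i}\,\omega_t(j)\quad\text{for }j\in B_i .$$

For fixed $z_t$, the loss depends on the plays only through the $b$ signs $\chi_{t,i}$. The adversary is therefore $b$-bit, and its recall is at most $n$.

*Expected penalties.* Condition on $x_{1:t}$, which is independent of $\omega_t$, and let $k_i=|S_t\cap B_i|$. If $j\notin S_t$, then $\pi_t(j)$ has mean zero. If $j\in S_t\cap B_i$, then by symmetry its mean is $\gamma\sqrt{2m}\,\mu_{k_i}/k_i$. Here $\mu_k\in[\sqrt{k/2},\sqrt k]$ is the expected absolute value of a sum of $k$ uniform signs. Since $k_i\le m$, this mean is at least $\gamma$.

The average penalty is much smaller. Since $\sum_ik_i\le n/128$,

$$\mathbb E[\bar\pi_t\mid x_{1:t}]\le\frac{\gamma\sqrt{2m}}n\sum_{i=1}^b\sqrt{k_i}\le\frac{\gamma\sqrt{2m}}n\sqrt{\frac{bn}{128}}=\frac\gamma8 .$$

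*The regret.* In a round with $j_t\in S_t$, the expected penalty is at least $\gamma$, which offsets the term $\gamma a_t\theta_{j_t}\le\gamma$ in (4). Collect the other rounds in the vector $v=\sum_{t:\,j_t\notin S_t}a_te_{j_t}$, where $e_j$ is a standard basis vector. Then (4) gives

$$4\,\mathbb E[\mathrm{Reg}_T]\ge\tfrac38\gamma T-\gamma\,\mathbb E\langle v,\theta\rangle .$$

Two rounds that contribute to the same coordinate of $v$ are more than $n/128$ apart. Hence $\|v\|_\infty\le128T/n+1\le129T/n$, and

$$\|v\|_2\le\sqrt{\|v\|_1\|v\|_\infty}\le12T/\sqrt n .$$

Lemma B.1 now gives $\mathbb E\langle v,\theta\rangle\le T/4$. We conclude that $\mathbb E[\mathrm{Reg}_T]\ge\gamma T/32$. ∎

### B.3 Proof of Corollary 3

For the first claim, apply Theorem 2 with $n=\min\{T,\lceil n_0\rceil\}$, where $n_0=\varepsilon T\sqrt b$. There are three cases.

- If $1\le n_0\le T$, then $T\sqrt{b/n}$ and $\sqrt n/\varepsilon$ are both $\Theta(b^{1/4}\sqrt{T/\varepsilon})$.
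- If $n_0<1$, then $1/\varepsilon>T$, and the bound is $\Omega(T)$.
- If $n_0>T$, then $\sqrt b>1/\varepsilon$, and the bound is $\Omega(\min\{T,\sqrt T/\varepsilon\})$.

For pure DP, use $n_0=(\varepsilon^2T^2b)^{1/3}$ instead. If $1\le n_0\le T$, then $T\sqrt{b/n}$ and $n/\varepsilon$ are both $\Theta((bT^2/\varepsilon)^{1/3})$. If $n_0<1$ then $1/\varepsilon>T$, and if $n_0>T$ then $b>T$. In both of these cases the bound is $\Omega(T)$. ∎

### B.4 Proof of Theorem 4

Let $C$ be a large constant. Take $n=\lceil C\varepsilon T\rceil$ in case 1 and $n=\lceil C(\varepsilon T)^{2/3}\rceil$ in case 2, and put $\gamma=24/\sqrt n$. For large $C$ we have $\gamma\le1$ and $\gamma\kappa\le1/4$, where $\kappa$ is the corresponding value from Lemma B.1. For small $c$ we also have $n\le\min\{1/\varepsilon,\sqrt T\}$.

*The adversary.* Split the rounds into at most $2T/n$ phases of length at most $n$. Draw an independent uniform $\omega\in\{\pm1\}^n$ for each phase, and an independent uniform $\alpha_t\in[-1,1]$ for each round. The auxiliary part of $z_t$ is $\alpha_t$ together with the vector $\omega$ of its phase.

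Let $c_t$ be the sum of $\omega(j_s)$ over the earlier rounds $s$ of the current phase. With $\phi(u)=\sqrt{u^2+n}$, define

$$\pi_t=\mathrm{sign}\big(\phi'(c_t)-\alpha_t\big)\cdot\omega .$$

For fixed data, this is a one-bit adversary whose state is the integer $c_t\in[-n,n]$. Since $|\phi'|\le1$, the average of $\pi_t$ over $\alpha_t$ is $\phi'(c_t)\,\omega$.

*One phase.* Let $N\in\mathbb Z^n$ count the plays of each column during the phase. The final value of the counter is $\langle\omega,N\rangle$. Since $\phi''\le1/\sqrt n$, Taylor's theorem gives

$$\sum_t\phi'(c_t)\,\omega(j_t)\ge\phi(\langle\omega,N\rangle)-\phi(0)-\frac{\sqrt n}2\ge|\langle\omega,N\rangle|-\frac32\sqrt n .$$

Also, $\mathbb E\sum_t\bar\pi_t\le\mathbb E|\langle\omega,\mathbf 1\rangle|\le\sqrt n$.

Next we show that privacy prevents the algorithm from keeping the counter small. Let $N'$ be the count vector obtained when $\omega$ is replaced by an independent copy in the data points of this phase. Then $N'$ is independent of $\omega$ and has the same law as $N$. The replacement changes at most $n\le1/\varepsilon$ data points, and all the inner products involved have absolute value at most $n$. Khintchine's inequality and group privacy give

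$$\frac{\mathbb E\|N\|_2}{\sqrt2}\le\mathbb E|\langle\omega,N'\rangle|\le e\,\mathbb E|\langle\omega,N\rangle|+e\,n^2\delta .$$

We have $e\sqrt2\le4$ and $n^2\delta\le1/32$. So the phase contributes at least $\frac14\mathbb E\|N\|_2-3\sqrt n$ to the first term of (4).

*The regret.* Let $v=\sum_{t=1}^Ta_te_{j_t}$. By the triangle inequality, $\|v\|_2$ is at most the sum of $\|N\|_2$ over the phases. Inequality (4) and Lemma B.1 now give

$$4\,\mathbb E[\mathrm{Reg}_T]\ge\Big(\frac14-\gamma\kappa\Big)\mathbb E\|v\|_2-\frac{6T}{\sqrt n}+\frac38\gamma T\ge\frac{\gamma T}8 .$$

Thus $\mathbb E[\mathrm{Reg}_T]=\Omega(T/\sqrt n)$. This is $\Omega(\sqrt{T/\varepsilon})$ in case 1 and $\Omega(T^{2/3}/\varepsilon^{1/3})$ in case 2. ∎
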